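\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\sep}{\mathrm{sep}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Preserving Interactions Under Edge Sparsification\\ Requires Polynomially Larger Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edges are often removed from the input of a graph neural network (GNN) to save computation. Razin, Verbin and Cohen proposed judging such sparsification by separation rank, a measure of the interaction that a network models across a partition of the vertices. We ask whether a single sparse subgraph can preserve this measure across all partitions, as is possible for edge cuts and Laplacian spectra.

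The answer is negative. There are $n$-vertex graphs with $n^{2-\delta}$ edges in which removing any $1\%$ of the edges causes a loss that only a polynomially wider or deeper network can repair. For subgraphs of near-linear size, the required factor can be $n^{1/4-o(1)}$. These bounds hold for finite precision GNNs with arbitrary non-linearities. They extend to GNNs with product aggregation, and to the prediction error on a task that one layer solves over the original graph.

Conversely, every graph has a subgraph with $\tO(n+n^2/\alpha^3)$ edges that preserves all partitions up to a factor $\alpha$. Thus, in the worst case, $n^{2-\Omega(1)}$ edges are attainable if and only if a loss of $n^{\Omega(1)}$ is accepted, and the cost of near-linear size lies between $n^{1/4-o(1)}$ and $\tO(n^{1/3})$.
\end{abstract}

\section{Background and Overview}

The cost of running a graph neural network (GNN) grows with the number of edges in its input. This has made \emph{edge sparsification}, the removal of edges before training or inference, a common tool~\cite{chen2021,song2026}. There is good reason to hope that little is lost. Every graph has a reweighted subgraph of near-linear size that approximates all of its cuts~\cite{benczur1996}, and even its Laplacian spectrum~\cite{spielman2011}.

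Razin, Verbin and Cohen~\cite{razin2023} (see also Part~III of Razin's thesis~\cite{razin2024}) argued that what should be preserved is the ability of a GNN to model \emph{interactions}, quantified by separation rank across a partition of the vertices. Their Walk Index Sparsification (WIS) scheme takes a list of partitions and greedily removes the edges that matter least to them. It performs well empirically, but offers no protection to partitions outside the list. For example, given two equal cliques joined by an edge, $1$-WIS removes the joining edge first, since its endpoints have the largest degrees. The thesis closes by asking how the partitions could be chosen automatically. The best possible answer would be that no choice is needed:

\begin{quote}
\emph{Does every graph have a sparse subgraph over which GNNs of comparable size model equally strong interactions across \textbf{all} partitions?}
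\end{quote}

We prove that it does not, and bound the failure from both sides. On the one hand, there are graphs in which nearly every edge is indispensable, even when the network is retrained, told which edges were removed, and made polynomially wider and deeper. These graphs can be almost as dense as possible. On the other hand, every graph has a subgraph with $\tO(n)$ edges whose loss is $\tO(n^{1/3})$. Connectivity certificates~\cite{nagamochi1992} guarantee only a nearly linear loss at this size.

Both results concern a simple graph-theoretical quantity, the size of the largest matching that crosses a partition. The negative result comes from a new use of two constructions of Alon, Moitra and Sudakov~\cite{alon2012}. The positive result is the main technical contribution. It shows that whenever greedy sparsification of an arbitrary graph needs many edges, those edges contain an ordered version of the same obstruction, which cannot be too large.

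\medskip
Sections~\ref{sec:prelim} and~\ref{sec:gnns} set up notation and the GNN models. Section~\ref{sec:analysis} presents the results, Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conc} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $G=(V,E)$ be an undirected graph with $n\ge2$ vertices. Subgraphs keep all vertices and are identified with their edge sets. For $S\subseteq V$, we write $G-S$ for the graph with the vertices of $S$ deleted. Logarithms are in base two, $\ell:=\lceil\log n\rceil+1$, and $\tO$ hides powers of $\log n$.

An edge \emph{crosses} $I\subseteq V$ if exactly one of its endpoints is in $I$. We denote by $\nu_G(I)$ the size of the largest matching whose edges all cross $I$. By K\H{o}nig's theorem, this is also the smallest number of vertices that cover all crossing edges. The \emph{loss} of a subgraph $H$ is the smallest $\alpha\in[1,\infty]$ such that
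\[
\nu_G(I)\le\alpha\cdot\nu_H(I)\qquad\text{for all }I\subseteq V .
\]

\subsection{Separation Rank}

Each vertex $v$ holds a feature vector $x_v\in\R^{D_x}$. We write $X=(x_v)_{v\in V}$ and $X_I=(x_v)_{v\in I}$.

\begin{definition}[\cite{beylkin2002}]
The \emph{separation rank} $\sep(f;I)$ of a real function $f$ is the least $R$ for which one can write $f(X)=\sum_{r=1}^R g_r(X_I)\,\bar g_r(X_{I^c})$.
\end{definition}

\textbf{Interpretation.} Tabulate $f$ as a matrix, with rows indexed by values of $X_I$ and columns by values of $X_{I^c}$. Separation rank is the rank of this matrix. In particular, it is at least the rank of any finite submatrix.

\section{Graph Neural Networks}\label{sec:gnns}

We consider two models. In both, all vertices have hidden embeddings of the same size.

\textbf{Product aggregation.} This is the model of~\cite{razin2023,razin2024}. Let $N[v]$ consist of $v$ and its neighbors, and let $\odot$ be the element-wise product. A network of depth $L$ and width $D_h$ computes
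\[
h_v^{(0)}=x_v,\qquad h_v^{(l)}=\odot_{u\in N[v]}\big(\mathbf W^{(l)}h_u^{(l-1)}\big),\qquad f(X)=\mathbf W^{(o)}\big(\odot_{v\in V}h_v^{(L)}\big)
\]
in exact real arithmetic. We put $D:=\max\{D_x,D_h\}$.

\textbf{Finite precision.} A \emph{$B$-bit GNN} of depth $L\ge1$ has embeddings and messages in $\{0,1\}^B$. Thus $B$ is the width times the number of bits per entry. It computes $h_v^{(0)}=\textsc{enc}_v(x_v)$ and
\[
h_v^{(l)}=\textsc{upd}_v^{(l)}\Big(h_v^{(l-1)},\ \bigoplus\nolimits_{u:\,uv\in E}\textsc{msg}_{uv}^{(l)}\big(h_u^{(l-1)},h_v^{(l-1)}\big)\Big).
\]
It outputs $f(X)=\textsc{out}(\bigoplus_v h_v^{(L)})$ for graph prediction, and $\textsc{out}_v(h_v^{(L)})$ at each $v$ for vertex prediction. Each layer, and the output, may use its own associative and commutative operation $\oplus$ with an identity element. All other maps are \emph{arbitrary}. They may differ between vertices and between edges, and when the network runs over a subgraph they may depend on the original graph. The model therefore includes fixed point implementations of sum, mean, max and attention-based aggregation, with any non-linearity, positional encoding and number of parameters.

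Separation ranks below refer to graph prediction.

\section{Theoretical Analysis: The Effect of Edge Removal on Modeled Interactions}\label{sec:analysis}

\subsection{Overview and Implications}

Section~\ref{sec:matching} shows that the largest log separation rank of a $B$-bit GNN across $I$ is $B\cdot\nu_G(I)$, up to a factor of the depth. Hence the loss of a subgraph is, up to that factor, the amount by which a network must grow to make up for the missing edges. Our main results bound this loss.

\begin{theorem}[informally stated]
In the worst case over graphs with $n$ vertices:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a loss of $n^{o(1)}$ requires keeping $n^{2-o(1)}$ edges;
\item keeping $n^{1+o(1)}$ edges forces a loss of $n^{1/4-o(1)}$; and
\item a loss of $\alpha$ is attainable with $\tO(n+n^2/\alpha^3)$ edges.
\end{enumerate}
\end{theorem}

The lower bounds apply to every subgraph, so they constrain all sparsification algorithms. This includes supervised ones such as~\cite{chen2021}, because the loss already appears on one fixed prediction task. The results are worst-case statements, and are consistent with the success of WIS on benchmarks. They show that any guarantee of small loss across all partitions must use properties of the input graph.

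\subsection{Separation Rank Is Governed by Matchings}\label{sec:matching}

\begin{proposition}\label{prop:matching}
Let $I\subseteq V$ and $\nu:=\nu_G(I)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every $B$-bit GNN of depth $L$ over $G$ satisfies $\log\sep(f;I)\le(2L\nu+1)B$.
\item Some $B$-bit GNN of depth one over $G$ satisfies $\log\sep(f;I)\ge\nu B$.
\item Every GNN with product aggregation over $G$ satisfies $\log\sep(f;I)=\OO\big((\nu+1)DL^3\log n\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:matching})]
The two sides can simulate a layer by exchanging two vectors for each vertex in a cover of the crossing edges. Conversely, inner products along a matching produce a Hadamard matrix.
\end{proof}

\subsection{Removing Edges Can Force a Polynomial Loss}\label{sec:lower}

The obstruction to sparsification is a graph made of large matchings, each of which can be bypassed only through a small set of vertices.

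\begin{definition}\label{def:fragile}
A bipartite graph $G$ with sides $U$ and $W$ is \emph{$\rho$-fragile} if its edges can be partitioned into matchings $M_1,\dots,M_T$, and there are sets $S_1,\dots,S_T\subseteq W$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $S_t$ contains no endpoint of $M_t$;
\item if $uw\in M_t$ with $u\in U$, then every neighbor of $u$ other than $w$ is in $S_t$; and
\item $\sum_t(|S_t|+1)\le|E|/\rho$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:exist}
For every $\delta\in(0,1/4)$ there is $c>0$ such that, for all sufficiently large $n$, there exist:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item an $n^{1/4-\delta}$-fragile graph with $n$ vertices and at least $n^{1+c}$ edges; and
\item an $n^{c}$-fragile graph with $n$ vertices and at least $n^{2-\delta}$ edges.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:exist})]
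For (i), join each binary string to its restrictions to many random halves of the coordinates. If one half varies while the other is fixed, one restriction takes about $n^{1/2}$ values and each of the others takes about $n^{1/4}$. For (ii), use the parallelogram law and concentration of distances in a grid. Both constructions adapt ideas of~\cite{alon2012}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $G$ be $\rho$-fragile. There is a distribution over binary vertex features and target vertices such that the following hold for every subgraph $H$ that omits a fraction $\theta>0$ of the edges.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item \emph{(Loss.)} There is $I\subseteq V$ with $k:=\nu_G(I)\ge\theta\rho\,(\nu_H(I)+1)$.
\item \emph{(Separation rank.)} For this $I$ and almost all weights, the GNN over $G$ with product aggregation and $D_x=D_h=L=2$ has $\sep(f;I)\ge2^k$. Reaching $2^k$ over $H$ requires $DL^3=\Omega(\theta\rho/\log n)$ with product aggregation, and $BL\ge\theta\rho/2$ with finite precision.
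\item \emph{(Prediction error.)} Consider predicting whether the target has a neighbor in $G$ whose feature is one. A one-bit GNN of depth one over $G$ makes no errors. Every $B$-bit GNN of depth $L$ over $H$ errs with probability at least
\[
\frac{\theta}{2}-\sqrt{\frac{BL}{\rho}}\;.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:lower})]
Let $I$ consist of the endpoints in $U$ of the edges removed from $M_t$. In $G$ these vertices have distinct partners. In $H$ everything they send must pass through $S_t$.
\end{proof}

By (iii), as long as $BL=o(\rho)$, the best attainable accuracy falls at least linearly with the fraction of edges removed, down to that of random guessing. Other ways of compressing the graph face a similar limit.

\begin{corollary}\label{cor:bits}
Let $G$ be $\rho$-fragile and $1\le\alpha<\rho/8$. Suppose each subgraph $G'$ of $G$ is given an encoding from which, for every $I$, one can recover a number between $\nu_{G'}(I)$ and $\alpha\nu_{G'}(I)$. Then some encoding has $\Omega(|E|)$ bits.
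\end{corollary}
\begin{proof}
Deferred to Appendix~\ref{app:lower}.
\end{proof}

\subsection{Preserving All Partitions at Once}\label{sec:upper}

We obtain a property stronger than small loss, which also controls the depth needed to bypass missing edges.

\begin{definition}
Let $H$ be a subgraph of $G$. A set $S\subseteq V$ \emph{stretches} an edge $uv\in E$ if $u,v\notin S$ and their distance in $H-S$ exceeds $4\ell$. A \emph{violation} is a pair $(S,M)$, where $M$ is a matching of more than $\alpha|S|$ edges stretched by $S$. We call $H$ \emph{$\alpha$-resilient} if it has no violation.
\end{definition}

\begin{algo}\label{alg}
Given $G$ and $\alpha\ge2$, start with $H$ empty. While there is a violation $(S,M)$, do the following. If $S=\emptyset$, add $M$ to $H$. Otherwise, let $s$ be the least power of two that is at least $|S|$, and add exactly $\lfloor\alpha/2\rfloor s$ edges of $M$ to $H$.
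\end{algo}

\begin{theorem}\label{thm:upper}
For every graph, every $\alpha\ge2$ and every choice of violations, Algorithm~\ref{alg} ends with an $\alpha$-resilient subgraph whose number of edges is
\[
\OO\big(n\log^3n+n^2\log^9n\,/\,\alpha^3\big).
\]
In particular, $\OO(n\log^3n)$ edges suffice for $\alpha=n^{1/3}\log^2n$.
\end{theorem}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:upper})]
Direct each added edge towards its endpoint of larger degree. A subsampling argument shows that the sets $S$ can be enlarged, by a logarithmic factor in total, so that when an edge is added, the earlier out-neighbors of its tail typically all lie in $S$. This is an ordered form of condition~(b) in Definition~\ref{def:fragile}. Any three edges with a common tail then give a distinct walk of length three in the incidence graph of the enlarged sets. That graph is sparse, so there are few such walks.
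\end{proof}

\begin{corollary}\label{cor:upper}
Let $H$ be an $\alpha$-resilient subgraph of $G$, with $\alpha\ge2$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item The loss of $H$ is at most $\alpha+1$. Across any partition crossed by an edge, the separation rank of any $B$-bit GNN of depth $L$ over $G$ is reached by an $\OO(\alpha LB)$-bit GNN over $H$.
\item Take any subgraph of $G$ with maximum degree $d\ge1$, and any $B$-bit GNN of depth $L$ over it. The same function is computed exactly by an $\OO(d\alpha B\log^2n)$-bit GNN of depth $\OO(L\log n)$ over $H$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:cor})]
A cover of the crossing edges of $H$ stretches all crossing edges of $G$ that avoid it, which gives (i). For (ii), route edges along short paths that avoid congested vertices.
\end{proof}

Part (ii) means that $H$, chosen without knowledge of the task, can stand in for every bounded degree subgraph that a supervised method might select later.

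\textbf{Running time.} We do not know how to find a violation efficiently in general. However, if partitions are supplied as a list, as in WIS, each can be checked by computing a maximum matching in $G$ and a minimum cover in $H$. Algorithm~\ref{alg} then achieves loss $\alpha+1$ on the list in polynomial time per partition. The bound on the number of edges holds however long the list is.

\medskip
Finally, partitions with very large matchings can be preserved much more accurately. When $\nu_G(I)=\Omega(n)$, the following loses only a logarithmic factor.

\begin{proposition}\label{prop:broad}
Every graph has a subgraph $H$ with $\OO(n\log^2n)$ edges such that $\nu_H(I)\ge\nu_G(I)^2/(128n\ell)$ for all $I\subseteq V$.
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:broad}.
\end{proof}

\section{Related Work}\label{sec:related}

\textbf{Interactions modeled by GNNs.} Separation rank was introduced to the study of GNNs and their sparsification in~\cite{razin2023,razin2024}, where it is bounded in terms of walks. Limiting GNNs through the communication across a cut is due to Loukas~\cite{loukas2020}, and Proposition~\ref{prop:matching}(i)--(ii) is an argument of that standard kind. The function $\nu_G$ also underlies maximum matching width~\cite{vatshelle2012}.

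\textbf{Sparsification for GNNs.} Recent guarantees concern the stability of embeddings under spectral sparsification~\cite{krishnagopal2026} and the retention of high-scoring edges across cuts~\cite{navuluru2026}. Das et al.~\cite{das2026} select edges by a criterion combining dilation and congestion. We know of no earlier result that bounds the loss in interaction across all partitions, or that rules out every sparsifier together with every retrained network. There is no conflict with cut sparsifiers~\cite{benczur1996}. These compensate for missing edges by increasing weights, but a larger weight does not let a vertex carry more information.

\textbf{Matchings.} Goel, Kapralov and Khanna~\cite{goel2012} tied subgraphs that preserve matchings up to an additive error $\epsilon n$ to Ruzsa--Szemer\'edi graphs, and obtained lower bounds of $n^{1+\Omega(1/\log\log n)}$ edges. Alon, Moitra and Sudakov~\cite{alon2012} gave a geometric and a coding-based construction of nearly complete graphs that split into large induced matchings. Theorem~\ref{thm:exist} uses these ideas with the roles exchanged: their induced matchings become vertices of $U$, and their missing edges become the sets $S_t$. The count that ends the proof of Theorem~\ref{thm:upper} is in the spirit of their lower bounds on missing edges. To our knowledge, the connection to sparsification and the reduction from arbitrary graphs to that count are new.

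\textbf{Spanners.} Connectivity certificates~\cite{nagamochi1992} yield loss $\alpha$ with $\OO(n^2/\alpha)$ edges. Resilience is a relative of robust and reliable spanners~\cite{bose2013,filtser2022}. It differs in that $H-S$ need only preserve the distances of $G$ that remain after a further $\OO(\alpha|S|)$ vertices are deleted. Busch, Kowalski and Robinson~\cite{busch2024} study vertex congestion in spanners of small stretch, whereas our lower bounds allow paths of any length. Lemma~\ref{lem:ball} is a version of the bound for parallel greedy spanners~\cite{haeupler2023}. Subsampling to remove fault sets follows the approach of Bodwin and Patel~\cite{bodwin2019}.

\section{Conclusion}\label{sec:conc}

The interactions that a GNN can model do not share the sparsifiability of cuts and spectra. In the worst case, reducing a graph to $n^{2-\Omega(1)}$ edges must be paid for by a polynomial increase in network size. For near-linear size, a factor of about $n^{1/4}$ can be necessary and a factor of about $n^{1/3}$ is always sufficient.

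\subsection*{Future Work}
We have not determined the exact exponent between $1/4$ and $1/3$. It also remains open whether Theorem~\ref{thm:upper} can be achieved for all partitions in polynomial time, and which properties of graphs met in practice exclude fragility.

\appendix
\section{Deferred Proofs}\label{app:proofs}

\subsection{Useful Lemmas}

We use Hoeffding's inequality~\cite{hoeffding1963} in the following form. Let $Y$ be a sum of $k$ terms in $[0,b]$, either independent or sampled without replacement. Then $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2kb^2/8}$ for all real $\lambda$, and so each tail at distance $z$ from the mean has probability at most $e^{-2z^2/(kb^2)}$.

\begin{lemma}\label{lem:ball}
Let $M_1,\dots,M_T$ be matchings on $N$ vertices. Suppose that the endpoints of every edge of $M_t$ are at distance greater than $2\log N$ in $M_1\cup\dots\cup M_{t-1}$. Then $\sum_t|M_t|\le N\log N$.
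\end{lemma}
\begin{proof}
Add the matchings in order. Define the \emph{level} of $v$ as the largest $j$ such that, for every $i\le j$, the ball of radius $i$ around $v$ has at least $2^i$ vertices. Levels start at zero, never decrease, and are at most $\log N$.

Let $uv\in M_t$. Suppose that just before $M_t$ is added, $v$ has level $j$ and $u$ has level at least $j$. The balls of radius $j$ around $u$ and $v$ are disjoint, and each has at least $2^j$ vertices. After the addition, the ball of radius $j+1$ around $v$ contains both, so the level of $v$ rises. Distinct edges of $M_t$ raise the levels of distinct vertices. Hence the sum of levels rises by at least $|M_t|$.
\end{proof}

\begin{lemma}\label{lem:protocol}
Let $S$ cover the edges that cross $I$. Suppose one party holds $X_I$ and another holds $X_{I^c}$. In either GNN model, each party can compute the final embeddings of its own vertices after $2L$ rounds, with $|S|$ vectors announced in each round. One further vector lets the second party compute the graph prediction.
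\end{lemma}
\begin{proof}
Each layer takes two rounds. First, the current embedding of each $v\in S$ is announced by the party that holds $v$. Second, for each $v\in S$, the other party announces the aggregate of the messages that its vertices send to $v$. This suffices to update the vertices of $S$. A vertex outside $S$ can also be updated, since all its neighbors on the other side are in $S$. At the end, the first party announces the aggregate of its final embeddings.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:matching}}\label{app:matching}

Apply Lemma~\ref{lem:protocol} with $|S|=\nu$.

\textbf{Part (i).} There are at most $2^{(2L\nu+1)B}$ transcripts. A transcript $\tau$ occurs exactly when the announcements of each party are consistent with its input and the earlier announcements. So its indicator has the form $g_\tau(X_I)\bar g_\tau(X_{I^c})$. Given $\tau$, the output depends only on $X_{I^c}$. Summing over $\tau$ gives the bound.

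\textbf{Part (ii).} Fix a crossing matching $M$ of size $\nu$, and let every encoder be onto $\{0,1\}^B$. For $uv\in M$ with $u\in I$, let $u$ send $v$ the bit $\langle h_u^{(0)},h_v^{(0)}\rangle \bmod 2$, and let all other messages be zero. With exclusive-or as aggregation, the network can output $\prod_{uv\in M}(-1)^{\langle h_u^{(0)},h_v^{(0)}\rangle}$. The table of this function contains a Hadamard matrix of order $2^{\nu B}$.

\textbf{Part (iii).} At most $K:=(2L\nu+1)D$ real numbers are announced. Omit those that are empty products, and regard the rest as formal variables. Each is computed as a homogeneous polynomial in the features, of a formal degree at least one, which we call its \emph{weight}. The announcing party expresses it as a polynomial in the variables of earlier rounds. The coefficients depend only on that party's features, and the weighted degree is at most the weight. The output has the same form, with weighted degree at most $n^{L+1}$.

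There are at most $\Lambda:=(n^{L+1}+1)^K$ monomials of weighted degree at most $n^{L+1}$. So $f$ is a sum of at most $\Lambda$ terms $g(X_I)\,\bar g(X_{I^c})\,z$, with $z$ such a monomial. Now substitute the expressions for all variables that one party announced in the last remaining round. This does not raise weighted degrees, and it turns each term into at most $\Lambda$ terms of the same form. After at most $4L+1$ substitutions no variables remain. Hence
\[
\log\sep(f;I)\le(4L+2)\log\Lambda=\OO\big((\nu+1)DL^3\log n\big).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

Adding isolated vertices preserves fragility. In each construction below, the bounds on the number of vertices for consecutive values of $k$ differ by a constant factor. It therefore suffices to treat large $k$, with some slack in the exponents.

\textbf{Part (i).} Let $\epsilon:=\delta/3$, let $k$ be even, and put $d:=\lfloor2^{\epsilon^2k}\rfloor$. Two random subsets of $\{1,\dots,k\}$ of size $k/2$ share more than $(1/4+\epsilon)k$ elements with probability at most $e^{-4\epsilon^2k}$. By a union bound there are sets $A_1,\dots,A_d$ of size $k/2$ with $|A_i\cap A_j|\le(1/4+\epsilon)k$ for all $i\ne j$. Define
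\[
U:=\{0,1\}^k,\qquad W:=\big\{(i,y):\ 1\le i\le d,\ y\in\{0,1\}^{A_i}\big\},
\]
and join $u\in U$ to $(i,u|_{A_i})$ for every $i$. The graph has at most $2^{k+1}$ vertices and exactly $d\,2^k$ edges.

For $t=(i,x)$ with $x\in\{0,1\}^{A_i^c}$, let $M_t$ consist of the edges from $u$ to $(i,u|_{A_i})$, over all $u$ with $u|_{A_i^c}=x$. These are matchings of size $2^{k/2}$, and they partition the edges. Let $S_t$ consist of the vertices $(j,u|_{A_j})$ with $j\ne i$, over the same $u$. Conditions (a) and (b) hold by construction. For a fixed $j$, only the coordinates in $A_i\cap A_j$ vary, so $|S_t|+1\le d\,2^{(1/4+\epsilon)k}$. Thus (c) holds with $\rho=2^{(1/4-\epsilon)k}/d\ge2^{(1/4-2\epsilon)k}$.

\textbf{Part (ii).} Fix an integer $q\ge2$ and let $W:=\{1,\dots,q\}^k$. Let $\mu$ be the mean of $\|t-w\|^2$ over $t,w\in W$. Call a pair $(t,w)$ \emph{typical} if $\big|\|t-w\|^2-\mu\big|\le k$. At most a fraction $2e^{-2k/q^4}$ of the pairs are atypical.

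An integer vector of squared length at most $2k$ has $\ell_1$ norm at most $2k$. There are at most $2^k\binom{3k}{k}\le16^k$ such vectors. Greedy coloring thus gives a map $\chi$ from $W$ to $16^k$ colors, under which distinct points of the same color have squared distance greater than $2k$.

Let $U$ be the set of pairs $(t+w,\chi(w))$ over typical $(t,w)$. For each typical $(t,w)$, join $(t+w,\chi(w))\in U$ to $w\in W$, and place this edge in $M_t$. An edge determines $t$, and for fixed $t$ either endpoint determines the other. So the sets $M_t$ are matchings that partition the edges. Let $S_t:=\{w:(t,w)\text{ is atypical}\}$, which gives (a).

To verify (b), let $(t,w)$ be typical and let $w'\ne w$ be another neighbor of $(t+w,\chi(w))$. Then $\chi(w')=\chi(w)$, and there is a typical pair $(t',w')$ with $t'+w'=t+w$. Put $y:=w-t$ and $y':=w'-t'$. We have $w'-t=(y+y')/2$ and $w-w'=(y-y')/2$. By the parallelogram law,
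\[
\|w'-t\|^2=\tfrac12\big(\|y\|^2+\|y'\|^2\big)-\|w-w'\|^2<\mu+k-2k=\mu-k .
\]
Hence $w'\in S_t$.

For large $k$ the graph has at most $(33q)^k$ vertices and at least $q^{2k}/2$ edges. Moreover, $\sum_t(|S_t|+1)\le2e^{-2k/q^4}q^{2k}+q^k$, so (c) holds with $\rho=e^{k/q^4}$. It remains to choose $q$ with $q^2>(33q)^{2-\delta}$, and $c>0$ with $(33q)^c<e^{1/q^4}$.\qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:bits}}\label{app:lower}

Let $I_t\subseteq U$ and $J_t\subseteq W$ be the endpoints of $M_t\setminus H$, and put $k_t:=|I_t|$. Then $\sum_tk_t=\theta|E|$. By (a) and (b), $M_t$ is an induced matching, and all neighbors of $I_t$ in $H$ lie in $S_t$. Hence
\[
\nu_G(I_t)=k_t,\qquad \nu_H(I_t)\le|S_t| .
\]

\textbf{Part (i).} By (c), $\sum_tk_t\ge\theta\rho\sum_t(|S_t|+1)$. So some $t$ has $k_t\ge\theta\rho(|S_t|+1)$. Take $I:=I_t$ and $J:=J_t$.

\textbf{Part (ii).} The claims about $H$ follow from part (i) and Proposition~\ref{prop:matching}. Over $G$, take
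\[
\mathbf W^{(1)}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad \mathbf W^{(2)}=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad \mathbf W^{(o)}=(1,0).
\]
On features $x_v=(1,z_v)$ the network computes
\[
f=\prod\nolimits_{v\in V}\Big(1+\prod\nolimits_{u\in N[v]}z_u\Big)^{|N[v]|}.
\]
Set $z_v=1$ outside $I\cup J$, and let $z_v$ range over $\{1,2\}$ inside. Since $G$ is bipartite, the factor of a vertex outside $I\cup J$ depends only on $z_I$ or only on $z_J$. Since $M_t$ is induced, we obtain
\[
f=g(z_I)\,\bar g(z_J)\prod\nolimits_{uw\in M_t\setminus H}(1+z_uz_w)^{e_{uw}},
\]
where $g,\bar g>0$ and $e_{uw}\ge1$. Up to scaling rows and columns, this table is a Kronecker product of $k$ matrices $\left(\begin{smallmatrix}2^e&3^e\\3^e&5^e\end{smallmatrix}\right)$, each of which is invertible. The determinant of the table is a polynomial in the weights, and we have shown that it is not identically zero. So the table has rank $2^k$ for almost all weights.

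\textbf{Part (iii).} Define the distribution as follows. Draw $t$ with probability $|M_t|/|E|$. Give the endpoints of $M_t$ in $U$ independent uniform bits as features, and give all other vertices zero. Draw the target uniformly from the endpoints of $M_t$ in $W$. This distribution does not depend on $H$. Over $G$, one layer of max aggregation computes the label. As $M_t$ is induced, the label equals the bit of the target's partner in $M_t$.

Now consider a GNN over $H$. Fix $t$ and the features outside $I_t$. By Lemma~\ref{lem:protocol}, the vector of predictions on $J_t$ takes at most $2^{2LB|S_t|}$ values as the bits of $I_t$ vary. For each fixed value, the number of correct predictions is a sum of $k_t$ independent uniform bits. By Hoeffding's bound on the moment generating function, the expected maximum of $P$ such sums is at most $k_t/2+\sqrt{k_t\ln P/2}$. So the expected number of errors on $J_t$ is at least $k_t/2-\sqrt{k_tLB|S_t|}$.

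Each pair of an index $t$ and a target has probability $1/|E|$. By the Cauchy--Schwarz inequality and (c), the error probability is at least
\[
\frac1{|E|}\sum_t\Big(\frac{k_t}2-\sqrt{k_tLB|S_t|}\Big)\ \ge\ \frac\theta2-\sqrt{\frac{BL}\rho}\;.\tag*{\qed}
\]

\textbf{Corollary~\ref{cor:bits}.} By greedy packing (the Gilbert--Varshamov bound), there are $2^{\Omega(|E|)}$ subgraphs of $G$, any two of which differ in at least $|E|/4$ edges. Name two of them $G'$ and $H$ so that $|G'\setminus H|\ge|E|/8$. The argument of part (i), applied to the sets $(M_t\cap G')\setminus H$, gives $I$ with $\nu_{G'}(I)\ge\frac\rho8(\nu_H(I)+1)>\alpha\nu_H(I)$. So these subgraphs have distinct encodings.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $a:=\lfloor\alpha/2\rfloor\ge\alpha/4$. Each step is well defined, because $as\le\alpha|S|<|M|$. A stretched edge is not in $H$, so every step adds only new edges and the algorithm ends. By Lemma~\ref{lem:ball}, the steps with $S=\emptyset$ add at most $n\ell$ edges in total.

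There are at most $\ell$ values of $s$. Fix one, and let $(S_1,M_1),\dots,(S_T,M_T)$ be the sets and added matchings of the steps with this value, in order. Write
\[
F_{<t}:=\bigcup\nolimits_{t'<t}M_{t'},\qquad F:=\bigcup\nolimits_{t}M_t,\qquad m:=|F|=Tas .
\]
We have $|S_t|\le s$ and $|M_t|=as$. Since $F_{<t}$ is part of $H$ when $M_t$ is added,
\begin{equation}\label{eq:far}
\text{the endpoints of each edge of $M_t$ lie outside $S_t$, at distance greater than $4\ell$ in $F_{<t}-S_t$.}
\end{equation}
It suffices to prove that
\begin{equation}\label{eq:goal}
m=\OO\big(n\ell^2+n^2\ell^8/a^3\big).
\end{equation}

\subsubsection*{Stage I: Passing to One Degree Scale}

Let $\deg(v)$ be the degree of $v$ in $F$, and let $\sigma(v)$ be the number of indices $t$ with $v\in S_t$. Then $\sum_v\sigma(v)\le m/a$. The vertices with $\sigma(v)>2\deg(v)/a$ therefore have total degree at most $m/2$. Discard the edges that touch them.

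Direct each remaining edge towards an endpoint of larger degree, its \emph{head}, breaking ties arbitrarily. For some power of two $\Delta$, the set $F'$ of remaining edges whose head has degree in $(\Delta/2,\Delta]$ satisfies
\[
m':=|F'|\ge m/(2\ell).
\]
Let $W$ be the set of heads of $F'$. Degrees sum to $2m$ and are at most $T$. Hence
\begin{equation}\label{eq:scale}
|W|\le4m/\Delta,\qquad \Delta\le2T,\qquad \sigma(v)\le2\Delta/a\ \text{ for every endpoint $v$ of $F'$}.
\end{equation}

If $\Delta\le a/12$, then no endpoint of $F'$ belongs to any $S_t$. By~\eqref{eq:far}, Lemma~\ref{lem:ball} applies to the matchings $M_t\cap F'$. It gives $m'\le n\ell$, and~\eqref{eq:goal} follows. From now on assume $\Delta>a/12$.

\subsubsection*{Stage II: Enlarging the Sets $S_t$}

For each $t$, define a graph $Q_t$ on $W$. It joins $w'$ and $w$ if $w'\notin S_t$, and for some $u$ the set $F'$ contains directed edges $u\to w'$ in $F_{<t}$ and $u\to w$ in $M_t$. Let $N_t$ be a maximal matching of $Q_t$. For each of its edges fix one such path $w',u,w$, and call it the \emph{witness} of the edge. The witness avoids $S_t$. Since $w'$ is adjacent to $u$ in $F_{<t}-S_t$, property~\eqref{eq:far} implies that
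\begin{equation}\label{eq:virtual}
\text{$w'$ and $w$ are at distance at least $4\ell$ in $F_{<t}-S_t$.}
\end{equation}

We claim that the matchings $N_t$ are small in total. Select each index in $\{1,\dots,T\}$ independently with probability $p:=a/(12\Delta)<1$. Say that an edge of $N_t$ \emph{survives} if $t$ is selected and its witness avoids $S_{t''}$ for every selected $t''$. By~\eqref{eq:scale}, at most $6\Delta/a$ of the sets $S_{t''}$ meet the witness, and $S_t$ is not among them. So the edge survives with probability at least $p(1-6p\Delta/a)=p/2$.

Fix a selected $t$. The witness of every surviving edge with a smaller index lies in $F_{<t}-S_t$. A path of $j$ such edges thus gives a walk of length $2j$ in $F_{<t}-S_t$. By~\eqref{eq:virtual}, the endpoints of a surviving edge of $N_t$ are at distance at least $2\ell>2\log|W|$ in the graph of earlier survivors. Lemma~\ref{lem:ball} shows that there are never more than $|W|\ell$ survivors. Taking expectations and using~\eqref{eq:scale},
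\[
\sum\nolimits_t|N_t|\le\frac{2|W|\ell}{p}\le\frac{96\,\ell m}{a}.
\]

Let $\Gamma$ be the bipartite graph between indices and vertices that joins $t$ to every vertex of $S_t$ and to every endpoint of $N_t$. Then
\begin{equation}\label{eq:gamma}
|\Gamma|\le193\,\ell m/a .
\end{equation}
Suppose $F'$ contains $u\to w'$ in $F_{<t}$ and $u\to w$ in $M_t$. Either $w'\in S_t$, or $w'w$ is an edge of $Q_t$, in which case the maximal matching $N_t$ covers one of its endpoints. Therefore
\begin{equation}\label{eq:onesided}
(t,w)\notin\Gamma\quad\Longrightarrow\quad(t,w')\in\Gamma .
\end{equation}

\subsubsection*{Stage III: Counting Walks of Length Three}

If $|\Gamma|>m'/4$, then~\eqref{eq:gamma} gives $a=\OO(\ell^2)$, and~\eqref{eq:goal} follows from $m\le n^2$. If $m'<12n$, then $m<24n\ell$, and~\eqref{eq:goal} holds again. Assume that neither case occurs, and put
\[
d_1:=8as|\Gamma|/m',\qquad d_2:=8\Delta|\Gamma|/m' .
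\]
Discard from $F'$ each edge $u\to w$ in $M_t$ for which one of the following holds.
\begin{itemize}[itemsep=0pt]
\item $(t,w)\in\Gamma$. The pair $(t,w)$ determines the edge, so this discards at most $|\Gamma|\le m'/4$ edges.
\item The degree of $t$ in $\Gamma$ exceeds $d_1$. This discards at most $as|\Gamma|/d_1=m'/8$ edges.
\item The degree of $w$ in $\Gamma$ exceeds $d_2$. This discards at most $\Delta|\Gamma|/d_2=m'/8$ edges.
\end{itemize}
At least $m'/2\ge6n$ edges remain. By convexity, the number $Z$ of triples of remaining edges with a common tail satisfies
\[
Z=\Omega\big(m'^3/n^2\big).
\]

Consider such a triple, consisting of edges $u\to w_i$ in $M_{t_i}$ with $t_1<t_2<t_3$. By~\eqref{eq:onesided}, the graph $\Gamma$ contains $(t_2,w_1)$, $(t_3,w_1)$ and $(t_3,w_2)$. That is, it contains the walk
\[
t_2,\ w_1,\ t_3,\ w_2 .
\]
This walk determines the triple. Indeed, $u$ is the partner of $w_2$ in $M_{t_2}$, and then $w_1$ and $t_3$ identify the other two edges. The walk is specified by its middle edge $(t_3,w_1)$, a neighbor of $t_3$ and a neighbor of $w_1$. Using $as\Delta\le2asT=2m$, we get
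\[
Z\le|\Gamma|\,d_1d_2\le128\,m\,|\Gamma|^3/m'^2 .
\]
Comparing the two bounds on $Z$ and applying~\eqref{eq:gamma} gives $m'^5=\OO(n^2\ell^3m^4/a^3)$. Since $m'\ge m/(2\ell)$, we conclude that $m=\OO(n^2\ell^8/a^3)$. This proves~\eqref{eq:goal}.\qed

\subsection{Proof of Corollary~\ref{cor:upper}}\label{app:cor}

\textbf{Part (i).} Let $S$ cover the edges of $H$ that cross $I$, with $|S|=\nu_H(I)$. No path in $H-S$ joins $I$ to $I^c$, so $S$ stretches every crossing edge of $G$ that avoids it. A crossing matching of $G$ has at most $|S|$ edges that touch $S$, and by resilience at most $\alpha|S|$ others. Hence $\nu_G(I)\le(\alpha+1)\nu_H(I)$. If $\nu_G(I)\ge1$, then
\[
(2L\nu_G(I)+1)B\le3(\alpha+1)LB\cdot\nu_H(I).
\]
The claim on separation rank follows from Proposition~\ref{prop:matching}(i)--(ii).

\textbf{Part (ii).} We first show that the edges of any matching of $G$ can be replaced by paths in $H$ of length at most $4\ell$, with each vertex on $\OO(\alpha\ell^2)$ paths.

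Proceed in phases. Suppose a phase starts with $k$ unrouted edges. Let $S$ be the set of vertices that lie on $\lceil2(\alpha+1)(4\ell+1)\rceil$ paths chosen during this phase. While some unrouted edge has a path of length at most $4\ell$ in $H-S$, route it along that path and update $S$. At most $k$ paths are chosen, so $|S|\le k/(2(\alpha+1))$. When the phase ends, every unrouted edge touches $S$ or is stretched by it. By resilience, at most $(\alpha+1)|S|\le k/2$ edges remain. Thus $\ell$ phases suffice, which proves the claim.

A subgraph of maximum degree $d$ is a union of at most $2d$ matchings. Route all of them. Give each vertex $B$ bits for its own embedding, and a slot of $B$ bits for each direction of each path through it. This takes $\OO(d\alpha\ell^2B)$ bits. Let messages copy each slot to the corresponding slot of the next vertex on its path, with zeros elsewhere, and aggregate by exclusive-or. After at most $4\ell$ layers, each vertex holds the embeddings of all its neighbors in the subgraph. It can then compute their messages, the aggregate and its own update locally. Repeat this for each of the $L$ layers, and apply the original output maps to the first $B$ bits.\qed

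\subsection{Proof of Proposition~\ref{prop:broad}}\label{app:broad}

Start with $H$ empty, and treat each power of two $k\le n$ in turn. While some $S$ with $|S|\le k^2/(8n\ell)$ stretches a matching of $k$ edges, add that matching to $H$.

Suppose this happens $T:=\lceil3n\ell/k\rceil\le4n\ell/k$ times for one value of $k$. The union of the $T$ sets has at most $k/2$ vertices, so each of the $T$ matchings has at least $k/2$ edges that avoid it. Lemma~\ref{lem:ball} applies to these edges and gives $Tk/2\le n\ell$, a contradiction. Hence each $k$ contributes at most $3n\ell$ edges, and $|H|=\OO(n\ell^2)$.

Fix $I$ and put $\nu:=\nu_G(I)$. If $\nu=1$, the case $k=1$ and $S=\emptyset$ gives $\nu_H(I)\ge1$. If $\nu\ge2$, choose a power of two $k$ with $\nu/4<k\le\nu/2$. Let $S$ be a minimum cover of the edges of $H$ that cross $I$. If $|S|\le k^2/(8n\ell)$, then $|S|\le k$, and $S$ stretches a matching of $\nu-k\ge k$ edges. The construction excludes this, because adding edges to $H$ never creates a stretched edge. So $\nu_H(I)>k^2/(8n\ell)\ge\nu^2/(128n\ell)$.\qed

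\end{document}
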